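# Recognizing Frankl-Complete Set Families is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family $F$ of sets is *Frankl-complete* (an FC-family) if every finite union-closed family containing $F$ has an element of $\bigcup F$ in at least half of its members. Such families have been classified on universes of up to six elements. We determine the complexity of the general problem: deciding whether a family, given as a list of sets that need not be union-closed, is FC is PSPACE-complete. This holds even when every set has three or seven elements. Consequently, unless NP = PSPACE, neither FC-families nor nonFC-families have certificates that can be checked in polynomial time. We also prove that a family containing at least one third of the nonempty subsets of a nonempty finite universe is FC. In particular, Frankl's conjecture holds for all union-closed families of that size.

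## 1. Introduction

*Frankl's conjecture* asserts that a finite union-closed family with a nonempty member has an *abundant* element, that is, one lying in at least half of the members. See [3] for a survey. Entropy methods, initiated by Gilmer [8], give an element in more than 38% of the members (see [10]), but the conjecture is open.

A member with one or two elements always contains an abundant element, while a member with three elements need not. A family $F$ is called *Frankl-complete*, or *FC*, if its presence in a union-closed family forces an abundant element inside $\bigcup F$. These local configurations are a main tool in the finite cases of the conjecture, including the case of twelve elements [20]. Much work has therefore gone into finding out which families are FC.

Morris [13] answered this question for universes of five elements. Marić, Vučković and Živković [12] answered it for six elements, by listing 197 minimal FC-families and 115 maximal nonFC-families. They search for a witness of the status of each family and then check the witness in a proof assistant. They expect eight elements to be out of reach of their method. This raises the question of whether there is a usable general description of FC-families, or at least a kind of witness that can always be checked quickly.

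Our main result (Theorem 3) is that **deciding whether a given list of sets is FC is PSPACE-complete, even if all the sets have three or seven elements**. As in [12], the list need not be union-closed. Unless NP = PSPACE, no notion of witness for either answer can always be checked in time polynomial in the length of the list. The proof of hardness has three components:

1. a computation in polynomial space is expressed by a rewriting system in which letters may be erased freely;
2. reachability in that system is expressed by the largest average weight of a down-set of independent sets in a graph;
3. that average is built into a family which is FC precisely when the average does not exceed a given threshold.

Our second result concerns the observation in [12] that most families on six elements are FC. We show that, for every $n\ge1$, **every family of at least $(2^n-1)/3$ nonempty subsets of an $n$-element set is FC** (Theorem 4). Hence Frankl's conjecture holds for union-closed families on $n$ elements with at least $(2^n+2)/3$ members. In the statement about FC-families, $1/3$ cannot be replaced by $13/63$.

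**Overview of the paper.** Sections 2 and 3 fix the notation and recast Poonen's theorem in terms of edge boundaries. Section 4 gives the reduction, and Section 5 the polynomial-space procedure. Section 6 treats large families, and Section 7 lists open problems.

**Related work.** Poonen [15] characterized FC-families by weight functions, and Vaughan [19] named them. Pulaj [16] turned the characterization into an integer programming algorithm. Pulaj [17] and Pulaj and Wood [18] used it to study uniform families. We know of no earlier hardness result for the recognition problem.

Frankl's conjecture was proved for families on $n$ elements with at least $2^n-2^{n/2}$ members by Czédli [5]. Balla, Bollobás and Eccles [1] lowered this to $\frac23 2^n$, Eccles [6] to $(\frac23-\frac1{104})2^n$, and Karpas [11] to $(\frac12-c)2^n$ for a small constant $c>0$.

We use three published theorems: Poonen's theorem, the edge-isoperimetric theorem for the cube [9, 2], and the parallel matching algorithm of Fenner, Gurjar and Thierauf [7]. Our rewriting systems are a variant of propositional planning, whose complexity was determined by Bylander [4]. The passage from heaviest down-sets to flows or matchings is classical [14].

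## 2. Background and notation

All sets and families are finite. We write $\mathsf{pow}\,Y$ for the powerset of $Y$, and $S+j$ and $S-j$ for $S\cup\{j\}$ and $S\setminus\{j\}$. For families $E$ and $E'$, let
$$E\uplus E'=\{S\cup S' : S\in E,\ S'\in E'\}.$$
A *down-set* is a family closed under taking subsets. For $w:Y\to\mathbb R_{\ge0}$, put $w(S)=\sum_{j\in S}w_j$.

Hardness refers to polynomial-time many-one reductions. The proofs of our lemmas and theorems are in the Appendix. They are conventional proofs and have not been checked in a proof assistant.

## 3. Basic notions

### 3.1. Weight functions and shares

Let $F$ be a family with $X=\bigcup F\neq\emptyset$. A *weight function* is a map $w:X\to\mathbb R_{\ge0}$ that is not identically zero. A *union-closed extension* of $F$ is a union-closed family $B\subseteq\mathsf{pow}\,X$ with $B\uplus F\subseteq B$. The *share* of $B$ is $\sum_{S\in B}(2w(S)-w(X))$.

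**Theorem 1** (Poonen [15]; see also [12, 16]). *The family $F$ is FC if and only if there is a weight function for which every union-closed extension of $F$ has a nonnegative share.*

### 3.2. Expansion

**Definition 1.** For $w:Y\to\mathbb R_{\ge0}$ and $K\subseteq\mathsf{pow}\,Y$, the *boundary* of $K$ is
$$\partial_wK=\sum_{j\in Y}w_j\,\bigl|\{S\in K: j\notin S,\ S+j\notin K\}\bigr|.$$
The *expansion* $h_w(E)$ of a down-set $E\subseteq\mathsf{pow}\,Y$ is the minimum of $\partial_wK/|K|$ over nonempty down-sets $K\subseteq E$. It is $\infty$ if $E$ is empty.

If $K$ is a down-set, pairing $S$ with $S+j$ gives
$$\partial_wK=\sum_{S\in K}\bigl(w(Y)-2w(S)\bigr).\tag{1}$$

**Proposition 1.** *The expansion is nondecreasing and positively homogeneous in $w$, and $h_w(\mathsf{pow}\,Y)=0$. For nonempty down-sets $E,E'$ on disjoint universes, $h_w(E\uplus E')=h_w(E)+h_w(E')$.*

For the last claim, the product of two minimizers gives "$\le$". Applying the definition to the sections of a down-set $K\subseteq E\uplus E'$, in each of the two factors, gives "$\ge$".

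**Definition 2.** For $i\in X$, let
$$E_i=\{S\subseteq X-i:\ \text{there is no } A\in F \text{ with } i\in A\subseteq S+i\}.$$
This is a down-set on the universe $X-i$. A weight function $w$ is *admissible* if $w_i\le h_w(E_i)$ for every $i\in X$.

**Lemma 1.** *The family $F$ is FC if and only if it has an admissible weight function.*

Vaughan and Morris asked whether it suffices, in Theorem 1, to test one particular extension containing $\mathsf{pow}(X-i)$ for each $i$. Pulaj [16] showed that it does not. Lemma 1 amounts to testing all such extensions. We use it as a tool and claim no priority for it. We include a full proof because we know no published one.

**Example 1.** If $F$ consists of one 3-element set $X$, taking $K=E_i$ gives $h_w(E_i)\le w(X-i)/3$. An admissible $w$ would satisfy $w(X)\le\frac23w(X)$, so $F$ is nonFC.

## 4. Proving that recognition is PSPACE-hard

### 4.1. Rewriting systems

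**Definition 3.** A *rewriting system* consists of disjoint sets of *letters*, called *sites*, a start letter $a_0$, a goal letter $a_*$, and a list of rules. A *state* is a set of letters with at most one from each site. A *rule* $P\to c$ consists of a state $P$ with one or two letters, and a letter $c$ whose site is disjoint from $P$.

The *reachable* states form the smallest down-set that contains $\{a_0\}$ and is closed under the rules. Closure under $P\to c$ means that if the down-set contains a state $T\supseteq P$ with no letter from the site of $c$, then it contains $T+c$. The system *accepts* if $\{a_*\}$ is reachable.

**Lemma 2.** *Deciding whether a rewriting system accepts is PSPACE-hard.*

### 4.2. Down-sets of independent sets

**Definition 4.** For a graph $G$ with vertex weights $W$, let $M(G,W)$ be the maximum of $\frac1{|D|}\sum_{I\in D}W(I)$ over all nonempty down-sets $D$ of independent sets of $G$.

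Consider a rewriting system with $k$ sites. Append a formal *final rule* $\{a_*\}\to\mathsf{fail}$. Let $r$ be the resulting number of rules, and put $t=k+r$. We construct a weighted graph $(G,W)$.

Add one *spare* vertex to every site, and make each enlarged site a clique. Let $G_0$ be the disjoint union of these cliques. Letters have weight 1, and spare vertices have weight 2.

The *scope* of a rule is the union of the cliques containing its letters. It consists of two or three cliques, or of one for the final rule. A *pattern* of a rule is an independent subset of its scope. For a rule $\rho$ with left side $P$ and a pattern $\sigma$, put
$$L(\rho,\sigma)=\begin{cases}\sigma&\text{if }\sigma\ne P,\\ P+c&\text{if }\sigma=P\text{ and }\rho\text{ is an ordinary rule }P\to c,\\ \text{undefined}&\text{if }\sigma=P\text{ and }\rho\text{ is the final rule.}\end{cases}$$

Whenever $L=L(\rho,\sigma)$ is defined, add a vertex $z(\rho,\sigma)$. Its neighbours in $G_0$ are the vertices of the scope that are not in $L$. If the scope consists of $s$ cliques, its weight is
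$$W(z(\rho,\sigma))=s+r-\tfrac12W(L)+2^{-|L|}.\tag{2}$$
Finally, add a vertex $z_0$ of weight $t$, adjacent to all of $G_0$ except $a_0$. Join every two vertices outside $G_0$.

The graph has polynomial size. Since $|L|\le3$ and $W(L)\le2s$, its weights are positive multiples of $1/8$, and they are polynomially bounded.

**Lemma 3.** *The rewriting system accepts if and only if $M(G,W)\le t$.*

Informally, each independent set of $G_0$ in a down-set pays one unit per rule. The vertex $z(\rho,\sigma)$ returns this unit only if the down-set also contains the result of applying the rule. The only possible gain is one unit, supplied by $z_0$ for including the start letter.

### 4.3. Cells

**Definition 5.** *Cells* are pairwise disjoint 3-element sets. Giving a cell $a$ the weight $u_a$ means giving that weight to each of its elements. If $H$ is a graph whose vertices are cells, let $E(H)$ be the down-set of those subsets of the union of its cells that contain no set $a\cup b$ with $ab$ an edge. Put
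$$\eta(H)=3\,h_u(E(H)).$$

By Proposition 1, $\eta$ is additive over disjoint unions of graphs. We use two kinds of graphs.

* A *pair of value $x$* is a single edge whose cells have weights $4x$ and $3x$. A *unit pair* is a pair of value 1.
* The graph $\widehat G$ has seven cells of weight $56\,W(v)$ for each vertex $v$ of $G$. Two distinct cells are adjacent if their vertices are equal or adjacent. These weights are positive integers.

**Lemma 4.**

1. *A pair of value $x$ has $\eta=x$.*
2. *If $V$ is the vertex set of $G$, then $\eta(\widehat G)=72\bigl(7W(V)-8M(G,W)\bigr)$.*

Define the integer $\lambda=72(7W(V)-8t)$. Lemmas 3 and 4 give
$$\text{the system accepts}\iff\eta(\widehat G)\ge\lambda.\tag{3}$$

### 4.4. The family

The weights in Lemma 1 are unknowns, so the family itself has to enforce the weights $u$. Let $m\ge2$ be the least integer with $4^m\ge\lambda$. Take the following disjoint cells:

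* the cells of $\widehat G$;
* for $1\le j\le m$, a pair $\Pi_j=d_je_j$ of value $4^{j-1}$, where $d_j$ is the cell of weight $4^j$;
* polynomially many further unit pairs, enough for the choices below.

Note that $\Pi_1$ is a unit pair. Assign to every cell $c$ a graph $H_c$ on cells other than $c$, as follows.

1. For $j<m$, the graph $H_{d_j}$ is the pair $\Pi_{j+1}$.
2. The graph $H_{d_m}$ is the disjoint union of $\widehat G$ and $4^m-\lambda$ unit pairs.
3. For every other cell $c$, the graph $H_c$ is a disjoint union of $u_c$ unit pairs. One of them is $\Pi_1$, unless $c=e_1$.

By Lemma 4,
$$\eta(H_c)=u_c\quad(c\ne d_m),\qquad \eta(H_{d_m})=u_{d_m}+\eta(\widehat G)-\lambda.\tag{4}$$

Let $F$ consist of all the cells, and of all sets $a\cup b\cup\{y\}$ where $y$ belongs to a cell $c$ and $ab$ is an edge of $H_c$. Every member of $F$ has three or seven elements, and $F$ can be computed in polynomial time.

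**Theorem 2.** *The family $F$ is FC if and only if the rewriting system accepts.*

## 5. Procedure for checking FC-status in polynomial space

Lemma 1 may still involve doubly exponentially many down-sets. However, it suffices to try integer weights with polynomially many bits. For fixed weights, each condition $w_i\le h_w(E_i)$ is Hall's condition in a bipartite graph of exponential size. A parallel matching algorithm can be simulated on this graph without storing it. Together with Section 4, this gives our main result.

**Theorem 3.** *Deciding whether a family, given as a list of its members and not required to be union-closed, is FC is PSPACE-complete. It remains so for families in which every member has three or seven elements.*

Since PSPACE is closed under complementation, we obtain the following.

**Corollary 1.** *Unless NP = PSPACE, this problem is in neither NP nor coNP.*

## 6. Large families

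Although recognition is hard in general, size alone can settle the status of a family.

**Theorem 4.** *Let $n\ge1$. Every family containing at least $(2^n-1)/3$ nonempty subsets of an $n$-element set is FC.*

**Corollary 2.** *Let $n\ge1$. Every union-closed family of at least $(2^n+2)/3$ subsets of an $n$-element set has an abundant element.*

The proof finds a subuniverse on which the constant weight function is admissible. In the other direction, we iterate one of the families in the table of [12].

**Lemma 5.** *For every positive multiple $n$ of 6, there is a nonFC-family of $\frac{13}{63}(2^n-1)$ nonempty subsets of an $n$-element set.*

## 7. Conclusions and Further Work

Frankl-completeness can express every computation in polynomial space, already with sets of bounded size. It is also automatic once a family contains a third of the nonempty subsets of its universe.

We do not know the smallest bound on the set sizes for which recognition is PSPACE-hard. Our reduction also says nothing about inputs presented by their entire union-closure, which can be exponentially longer. Finally, the infimum of the constants for which Theorem 4 holds lies between $13/63$ and $1/3$. Lowering the upper bound would extend the range in which Frankl's conjecture is known.

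## Appendix A. Proofs of lemmas and theorems

### A.1. Proof of Lemma 1

By Theorem 1, it suffices to show that $w$ is admissible exactly when all union-closed extensions have nonnegative shares.

Let $K\subseteq E_i$ be a down-set, and put $B=\mathsf{pow}\,X\setminus\{S+i:S\in K\}$. If $T\cup T'\notin B$, then one of $T,T'$ contains $i$, and that set is also outside $B$. So $B$ is union-closed. It contains $F$ by the definition of $E_i$, and hence is an extension. The full powerset has share zero, so by (1) the share of $B$ is $\partial_wK-w_i|K|$. This proves one direction.

For the converse, let $w$ be admissible.

*Step 1: we have $w_i|K|\le\partial_wK$ for every subfamily $K\subseteq E_i$.*

Among the subfamilies maximizing $\varphi(K)=w_i|K|-\partial_wK$, choose a largest one, $K$. Fix $l\in X-i$ and write $K=(K_0,K_1)$, where
$$K_0=\{S\in K:l\notin S\},\qquad K_1=\{S-l: l\in S\in K\}.$$
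If $\varphi'$ denotes the same functional on the universe $X-i-l$, then
$$\varphi(K)=\varphi'(K_0)+\varphi'(K_1)-w_l|K_0\setminus K_1|.$$
Both $K'=(K_0\cup K_1,K_1)$ and $K''=(K_0,K_0\cap K_1)$ lie in $E_i$. The boundary is a directed cut function and is therefore submodular. Thus
$$\varphi(K')+\varphi(K'')-2\varphi(K)=\varphi'(K_0\cup K_1)+\varphi'(K_0\cap K_1)-\varphi'(K_0)-\varphi'(K_1)\ge0.$$
So $K'\supseteq K$ is also a maximizer, which forces $K_1\subseteq K_0$. As $l$ was arbitrary, $K$ is a down-set, and admissibility gives $\varphi(K)\le0$.

*Step 2: test functions.*

Let $B$ be a union-closed extension. Put
$$N_i=|\{Y\in B:i\notin Y,\ Y+i\notin B\}|,\qquad P_i=|\{Y\in B:i\in Y,\ Y-i\notin B\}|.$$
The share of $B$ is $\sum_iw_i(P_i-N_i)$.

If $T$ contains a member of $B$, it contains a largest one, which we denote by $T^\circ$. (The elements of $T\setminus T^\circ$ are the *roots* of $T$ in the terminology of [1, 11].) For $Y\in B$, define
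$$\Delta_Y=\{Z\subseteq X\setminus Y:(Y\cup Z)^\circ=Y\},\qquad \delta_i(Y)=|\{Z\in\Delta_Y:i\in Z\}|.$$
Each $\Delta_Y$ is a down-set. If $Y\subseteq Y'$ are members of $B$ and $Z\in\Delta_{Y'}$, then $(Y\cup Z)^\circ\subseteq Y'\cap(Y\cup Z)=Y$. Hence
$$Y\subseteq Y'\implies\Delta_{Y'}\subseteq\Delta_Y.\tag{5}$$

Set $\theta_i(T)=1/\delta_i(T^\circ)$ if $T^\circ$ is defined and $i\in T\setminus T^\circ$. Otherwise set $\theta_i(T)=0$. We have $\delta_i(Y)>0$ exactly when $i\notin Y$ and $Y+i\notin B$. Grouping the sets $T$ by $T^\circ$ therefore gives $\sum_T\theta_i(T)=N_i$.

If $\theta_i(T)>0$, then $T-i\in E_i$. Indeed, a set $A\in F$ with $i\in A\subseteq T$ would give $T^\circ\cup A\in B$, and so $i\in T^\circ$. Apply Step 1 to $\{T-i:\theta_i(T)>\xi\}$ and integrate over $\xi>0$. Writing $x_+=\max(x,0)$, we get
$$w_iN_i\le\sum_{j\ne i}w_j\sum_{T\not\ni j}\bigl(\theta_i(T)-\theta_i(T+j)\bigr)_+.\tag{6}$$

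*Step 3: for every $j$,*
$$\sum_{i\ne j}\sum_{T\not\ni j}\bigl(\theta_i(T)-\theta_i(T+j)\bigr)_+\le P_j.\tag{7}$$

Consider a nonzero term, and put $Y=(T+j)^\circ$. Then $i\in T\setminus T^\circ$. Also $i\in Y$, since otherwise (5) gives $\theta_i(T+j)\ge\theta_i(T)$. No member of $B$ inside $T$ contains $i$, so $j\in Y$ and $Y-j\notin B$. Thus $Y$ is counted by $P_j$. Moreover $T^\circ\subseteq Y-j\subseteq T$, so $T^\circ=(Y-j)^\circ$.

Fix such a $Y$, and put $Y^-=(Y-j)^\circ$ and $Q=(Y-j)\setminus Y^-$. Every term assigned to $Y$ has $i\in Q$ and $T=(Y-j)\cup Z$ with $Z\in\Delta_Y$. There are at most $|Q|\,|\Delta_Y|$ of these terms, and each equals $1/\delta_i(Y^-)$.

For any $Z\in\Delta_Y$, a member of $B$ inside $(Y-j)\cup Z$ lies in $Y$ and avoids $j$. It therefore lies in $Y^-$. Hence $Q'\cup Z\in\Delta_{Y^-}$ for every $Q'\subseteq Q$, and
$$\delta_i(Y^-)\ge2^{|Q|-1}|\Delta_Y|\qquad(i\in Q).$$
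The terms assigned to $Y$ thus sum to at most $|Q|/2^{|Q|-1}\le1$. This proves (7).

Summing (6) over $i$ and using (7) gives $\sum_iw_iN_i\le\sum_jw_jP_j$. So the share of $B$ is nonnegative. ∎

### A.2. Proof of Lemma 2

Fix a deterministic machine working in polynomial space, and an input. In polynomial time we can write an equivalent program with Boolean registers and labelled instructions. The registers hold the tape. A label records the control state, the head position and the progress of the current step. The program begins by assigning the initial tape to all its registers. The instruction at a label $q$ is one of the following:

* an assignment "$\nu:=b$, then go to $q'$";
* a test "go to $q(b)$, where $b$ is the value of the register $\nu$";
* halt.

One halting label is accepting.

Take a site of letters $\alpha_q$ and a site of letters $\beta_q$, indexed by the labels. For each register $\nu$, take a site $\{\nu^0,\nu^1\}$. The start and goal letters are the $\alpha$-letters of the initial and accepting labels. The rules are:

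* $\{\alpha_q\}\to\beta_q$, for every label $q$;
* $\{\beta_q,\nu^b\}\to\alpha_{q(b)}$ for $b=0,1$, for a test at $q$;
* $\{\alpha_q,\beta_q\}\to\nu^b$ and $\{\beta_q,\nu^b\}\to\alpha_{q'}$, for an assignment at $q$.

Reachable states form a down-set, so a site can be emptied before a rule writes to it. Applying the rules in the order listed simulates one instruction. Hence the system accepts if the program does.

Conversely, run the program with all registers initially zero. Let $q_\tau$ be its label at time $\tau$, and let $C_\tau$ be the set of letters describing its registers. Call the following states *regular*, omitting the last two if the program halts at time $\tau$:
$$C_\tau\cup\{\alpha_{q_\tau},\beta_{q_\tau}\},\qquad C_{\tau+1}\cup\{\alpha_{q_\tau},\beta_{q_\tau}\},\qquad C_{\tau+1}\cup\{\alpha_{q_{\tau+1}},\beta_{q_\tau}\}.$$
Suppose a regular state for time $\tau$ contains the left side of a rule $P\to c$, and overwrite the site of $c$ by $c$. The result is again regular:

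* A rule writing a $\beta$-letter fixes the first two forms, and sends the third to the first form for time $\tau+1$.
* A rule writing a register sends the first form to the second, and fixes the other two.
* A rule writing an $\alpha$-letter applies only when the registers equal $C_{\tau+1}$, and it produces the third form.

Every reachable state is therefore contained in a regular state. If the goal letter is reachable, the run visits the accepting label. ∎

### A.3. Proof of Lemma 3

Put $\Phi(D)=\sum_{I\in D}(W(I)-t)$. We must show that some down-set $D$ of independent sets has $\Phi(D)>0$ exactly when the system does not accept.

First, let $D'$ be a down-set of independent sets in a union of $k'$ cliques of $G_0$. Then
$$\sum_{T\in D'}(W(T)-k')\le0.\tag{8}$$
Indeed, a clique contributes $-1$, $0$ or $1$ to $W(T)-k'$ according as $T$ contains none of its vertices, a letter, or its spare vertex. Deleting the spare vertex injects the sets of the third kind into those of the first. Equality holds in (8) if $D'$ is closed under adding the spare vertex of any unoccupied clique among these $k'$.

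Now let $D$ be a down-set of independent sets of $G$, and let $D_0$ consist of its members inside $G_0$. By (8), $\Phi(D_0)\le-r|D_0|$.

Let $T\in D_0$, and let $\sigma$ be its intersection with the scope of a rule $\rho$. Say that $T$ *obeys* $\rho$ if $L(\rho,\sigma)$ is defined and $T\cup L(\rho,\sigma)\in D_0$. Let $f$ be the number of pairs $(T,\rho)$ such that $T\in D_0$ fails to obey $\rho$.

Fix $z=z(\rho,\sigma)$, with $L$ and $s$ as in (2). A member of $D$ containing $z$ has the form $I=\{z\}\cup L'\cup T'$, where $L'\subseteq L$ and $T'$ lies in $G_0$ outside the scope. By (2),
$$W(I)-t=\Bigl[W(L')-\tfrac12W(L)+2^{-|L|}\Bigr]+\Bigl[W(T')-(k-s)\Bigr].$$
For fixed $L'$, the second bracket has a nonpositive sum by (8).

For fixed $T'$, the sets $L'$ form a down-set $C\subseteq\mathsf{pow}\,L$. By (1), the first bracket sums to
$$-\tfrac12\partial_WC+|C|\,2^{-|L|}.$$
This is 0 if $C$ is empty, and 1 if $C=\mathsf{pow}\,L$. In the remaining case $|L|\ge1$, and at least $|L|$ edges of the cube leave $C$, because the $|L|$-cube is $|L|$-edge-connected. Each has weight at least 1, so the sum is at most $-|L|/2+1-2^{-|L|}\le0$.

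If $C=\mathsf{pow}\,L$, then $L\cup T'\in D_0$, so $\sigma\cup T'$ belongs to $D_0$ and obeys $\rho$. The sets containing the vertices $z(\rho,\sigma)$ therefore contribute at most $r|D_0|-f$ in total.

The only independent sets containing $z_0$ are $\{z_0\}$ and $\{z_0,a_0\}$, and they contribute 0 and 1. Let $\varepsilon=1$ if $\{z_0,a_0\}\in D$, and $\varepsilon=0$ otherwise. We have shown that
$$\Phi(D)\le\varepsilon-f.\tag{9}$$

Suppose $\Phi(D)>0$. Then $\varepsilon=1$ and $f=0$. So $D_0$ contains $\{a_0\}$ and is closed under the ordinary rules, and hence contains all reachable states. It does not contain $\{a_*\}$, which would fail to obey the final rule. Thus the system does not accept.

Conversely, suppose the system does not accept. Let $D_0$ consist of the independent sets of $G_0$ whose letters form a reachable state. This down-set is closed under adding spare vertices of unoccupied cliques, and it has $f=0$. Form $D$ by adding $\{z_0\}$, $\{z_0,a_0\}$, and, for each $z=z(\rho,\sigma)$, all sets $\{z\}\cup L'\cup T'$ as above with $L\cup T'\in D_0$. Then $D$ is a down-set, and every estimate leading to (9) is an equality. Hence $\Phi(D)=1$. ∎

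### A.4. Proof of Lemma 4

Let $H$ be any graph on cells. Put $U=\sum_au_a$ and $g(S)=\sum_{a\subseteq S}u_a$, both sums being over cells of $H$. We claim that every down-set $K\subseteq E(H)$ satisfies
$$\partial_uK\ge\tfrac37\sum_{S\in K}\bigl(U-8g(S)\bigr),\tag{10}$$
with equality if membership of $S$ in $K$ depends only on which cells $S$ contains.

By (1), $\partial_uK=\sum_au_a\sum_{S\in K}(3-2|S\cap a|)$. Fix a cell $a$. Each set containing $a$ contributes $-3=\frac37(1-8)$ to the inner sum. Group the other sets by $S\setminus a$. The traces on $a$ of one group form a nonempty down-set $C$ of proper subsets of $a$. By (1), the group contributes the number of edges of the 3-cube leaving $C$. This number is at least $3\ge\frac37|C|$, with equality throughout when $|C|=7$. This proves the claim.

*Part 1.* Let $n_0$, $n_1$ and $n_2$ count the members of a nonempty down-set $K$ that contain, respectively, neither cell, the cell of weight $4x$, and the cell of weight $3x$. A contained cell can be replaced by any of its seven proper subsets, so $n_0\ge7\max(n_1,n_2)$. Hence $29n_1+20n_2\le7n_0$, which is equivalent to
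$$\frac{4n_1+3n_2}{n_0+n_1+n_2}\le\frac79.$$
The average of $g$ on $K$ is thus at most $7x/9$, with equality for $K=E(H)$. By (10), $\eta=\frac97\bigl(7x-\frac{56}9x\bigr)=x$.

*Part 2.* The *type* of $S\in E(\widehat G)$ is the set of vertices of $G$ that have a cell contained in $S$. It is an independent set $I$, and $g(S)=56\,W(I)$. Each independent set is the type of exactly $7^{7|V|}$ sets. Indeed, there are $7^7$ choices on the cells of a vertex outside $I$, and $7\cdot7^6$ choices on the cells of a vertex in $I$.

Let $n_I$ count the members of type $I$ in a nonempty down-set $K$, and let $v\notin I$. A member of type $I+v$ gives seven members of type $I$, by replacing its full cell at $v$ with a proper subset. Each member of type $I$ arises in this way at most seven times, once for each cell of $v$. Thus $n_{I+v}\le n_I$.

Consequently $\{I:n_I\ge\ell\}$ is a down-set for every $\ell\ge1$. Summing over $\ell$ gives $\sum_In_IW(I)\le M(G,W)\sum_In_I$. The average of $g$ on $K$ is therefore at most $56\,M(G,W)$.

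Equality holds both here and in (10) when $K$ consists of all sets whose type lies in a down-set attaining $M(G,W)$. Since $U=7\cdot56\,W(V)$, we obtain
$$\eta(\widehat G)=\tfrac97\cdot56\,\bigl(7W(V)-8M(G,W)\bigr).\qquad∎$$

### A.5. Proof of Theorem 2

Let $y$ belong to the cell $c$. A member of $F$ containing $y$ either contains $c$, or has the form $a\cup b\cup\{y\}$ with $ab$ an edge of $H_c$. The cell $c$ is itself a member. So $E_y$ is the product of three down-sets on disjoint universes: the proper subsets of $c-y$, the down-set $E(H_c)$, and the powerset of the remaining elements.

The nonempty down-sets in the first factor have ratios $\partial_uK/|K|$ equal to $2u_c$, $u_c$ or $2u_c/3$. By Proposition 1,
$$h_u(E_y)=\tfrac23u_c+\tfrac13\eta(H_c).\tag{11}$$
If the system accepts, then (3), (4) and (11) show that $u$ is admissible. So $F$ is FC by Lemma 1.

Suppose the system does not accept. Then $h_u(E_y)=u_y$ for $y\notin d_m$, and $h_u(E_y)<u_y$ for $y\in d_m$. Assume that an admissible $w$ exists. As in the usual Perron–Frobenius comparison, scale it so that $w\le u$ with equality somewhere. Call $y$ *tight* if $w_y=u_y$.

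Since $w_y\le h_w(E_y)\le h_u(E_y)$, no element of $d_m$ is tight.

Let $y\in c$ be tight, so that $c\ne d_m$. The graph $H_c$ is then a disjoint union of pairs. Taking $K=E_y$ in Definition 1 gives
$$u_y=w_y\le\frac{w(c-y)}3+\sum_{ab\in H_c}\frac{w(a\cup b)}{63}.$$
A pair of value $x$ has $u(a\cup b)=21x$, and the values of the pairs in $H_c$ sum to $u_c$. So the right side equals $u_y$ when $w$ is replaced by $u$. As $w\le u$, all elements of all cells of $H_c$ are tight.

From every cell we can reach $d_m$ by repeatedly passing from $c$ to a cell of $H_c$. From $d_j$ we pass to $d_{j+1}$. From $e_1$ we pass to a cell of another unit pair. From every remaining cell we pass to $d_1$. Hence $d_m$ has a tight element, a contradiction. By Lemma 1, $F$ is nonFC. ∎

### A.6. Proof of Theorem 3

Hardness follows from Lemma 2 and Theorem 2. For the upper bound, let $X=\bigcup F$ and $n=|X|\ge1$. (If $X$ is empty, then $F$ is nonFC.)

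The admissible functions with $w(X)=1$ form a polytope. It is defined by linear constraints with integer coefficients of absolute value at most $2^n$. If it is nonempty, Cramer's rule at a vertex gives an admissible integer function with entries at most $n!\,2^{n^2}$. All candidates of this size can be enumerated in polynomial space. By Lemma 1, it remains to test $w_i\le h_w(E_i)$ for given $w$ and $i$.

For $S\in E_i$, put $\gamma(S)=w_i+2w(S)-w(X-i)$. By (1), we must test whether
$$\sum_{S\in K}\gamma(S)\le0\quad\text{for every down-set }K\subseteq E_i.\tag{12}$$
Form a bipartite graph as follows. On the left, place $\gamma(S)$ copies of each $S$ with $\gamma(S)>0$. On the right, place $-\gamma(S')$ copies of each $S'$ with $\gamma(S')<0$. Join copies of $S$ and $S'$ when $S'\subseteq S$.

Condition (12), applied to the down-set generated by a set of left vertices, gives Hall's inequality for that set. Conversely, Hall's inequality for all left copies of members of $K$ gives (12) for $K$. So (12) holds exactly when some matching covers the left side.

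Choose an integer $p$, polynomial in $n$, with $|\gamma|\le2^p$. On each side, name the copies by pairs $(S,\ell)$ with $S\subseteq X-i$ and $1\le\ell\le2^p$. Add the unused names as new vertices, and join each new left vertex to all right vertices. Both sides now have $N=2^{n-1+p}$ vertices, and (12) holds exactly when there is a perfect matching. Adjacency of two named vertices can be decided in time polynomial in the input length.

Fenner, Gurjar and Thierauf [7] proved that the existence of a bipartite perfect matching is decided by circuits of size $N^{O(\log N)}$ and depth $O(\log^2N)$. These circuits are uniform, in the sense that local queries about them can be answered in time polylogarithmic in $N$. Evaluate the circuit depth first, recomputing each input bit when it is needed. This uses space polynomial in $\log N$ and the input length, as required. ∎

### A.7. Proof of Theorem 4

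Let $b_m(k)$ be the least number of edges between a set of $k$ vertices of the $m$-cube and its complement. By the edge-isoperimetric theorem [9, 2], the minimum is attained by the first $k$ vertices in binary order. Hence $b_m(k)=k+b_{m-1}(k)$ for $k\le2^{m-1}$. Also $b_m(k)=b_m(2^m-k)$, by complementation. We claim that
$$b_m(k)\ge\min(2k,\ 2^m-k).\tag{13}$$
An estimate of this kind also underlies the constant $2/3$ in [1].

The case $m=0$ is trivial. For $k\le2^{m-1}$, induction gives
$$b_m(k)=k+b_{m-1}(2^{m-1}-k)\ge k+\min(2^m-2k,\ k),$$
which is (13). For $k\ge2^{m-1}$, we have $b_m(k)=b_m(2^m-k)\ge2^m-k$. This proves the claim.

Applying (13) to the complement of a down-set $K$ in the $m$-cube shows that, with all weights equal to 1,
$$|K|\le\tfrac23\,2^m\implies\partial_1K\ge|K|.\tag{14}$$

Now let $a(J)$ count the nonempty members of the given family that are contained in $J$. By hypothesis, there is a nonempty set $J$ with $a(J)\ge(2^{|J|}-1)/3$. Choose an inclusion-minimal one, and put $m=|J|-1$.

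For each $i\in J$, we have $a(J-i)\le(2^m-1)/3$. This follows from minimality if $m\ge1$, and is trivial if $m=0$. So at least $2^m/3$ of the members inside $J$ contain $i$.

Let $F$ be the subfamily of members inside $J$. Then $\bigcup F=J$. If $i\in A\in F$, then $A-i\notin E_i$, so $|E_i|\le\frac23\,2^m$. By (14), the constant weight function is admissible for $F$. Thus $F$ is FC by Lemma 1, and so is every family containing it. ∎

### A.8. Proof of Lemma 5

Let $R$ consist of the 13 subsets of $\{0,\dots,5\}$ that contain $\{0,1,2\}$, $\{0,1,3\}$ or $\{0,1,4,5\}$. It is one of the nonFC-families verified in [12].

Split the universe into 6-element blocks $X_1,\dots,X_{n/6}$, each carrying a copy of $R$. Let $F$ consist of the nonempty sets whose first nonempty intersection with a block belongs to that block's copy of $R$. Then
$$|F|=13\,(1+64+\dots+64^{n/6-1})=\tfrac{13}{63}(2^n-1).$$

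Given a weight function $w$, let $X_s$ be the first block on which it is not identically zero. Apply Lemma 1 to the copy of $R$ on $X_s$. It gives an element $i\in X_s$ and a down-set $K$, contained in the $E_i$ of that copy, with $\partial_wK<w_i|K|$.

The down-set $K\uplus\mathsf{pow}(X_{s+1}\cup\dots\cup X_{n/6})$ is contained in the $E_i$ of $F$. Since $w$ vanishes on the earlier blocks, it has the same ratio of boundary to size as $K$. So $w$ is not admissible for $F$, and $F$ is nonFC. ∎
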